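\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rs}{r_{\mathrm{sym}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title{Approximating part of a Hessian: how many sample points are needed at each order of accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound is proved for the number of function evaluations needed to approximate any linear function of a Hessian with accuracy of order $p$. Every sample set that achieves this order splits into $p$ layers, each of which decomposes the tensor of the target. For $p\ge2$, the least number of points, not counting the point of interest, is therefore $p$ times the symmetric rank of this tensor, up to a factor less than two. There is no such factor when the rank and the symmetric rank agree. In $\R^n$, the least number is exactly $pn$ for the diagonal and for the Laplacian, and exactly $p(2n-1)$ for a Hessian-vector product. All smallest sample sets for the diagonal are determined, and sharp bounds are given for the cost of leaving the coordinate axes.
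\end{abstract}

\noindent{\bf Keywords:} Hessian diagonal; partial Hessian; minimal sample set; tensor rank; derivative-free optimization.

\section{Introduction}

In derivative-free optimization, function evaluations usually dominate the cost of an algorithm \cite{AH,CSV}. Model-based methods spend them on approximations of derivatives. Such an approximation has \emph{order $p$} if its error is $\mathcal O(h^p)$ when the sample set is shrunk by the factor $h$. A full quadratic model in $\R^n$ takes $(n+1)(n+2)/2$ evaluations, so it is natural to approximate only a part of the Hessian.

Coope and Tappenden \cite{CT} gave formulae for the diagonal over four sets of directions. Jarry-Bolduc \cite{JB} introduced the \emph{centered simplex Hessian diagonal} (CSHD) for an arbitrary set of directions and asked which set should be used. That paper proves that the CSHD has order 2 when the directions form a \emph{lonely matrix} of full row rank, that is, when they lie on the coordinate axes and span $\R^n$. Its experiments show that other natural choices can fail to converge. Formulae of orders 1 and 2 for the full Hessian and for other parts of it were developed in \cite{HJP,JP}.

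These results show that particular sample sets are sufficient. They leave open whether some other arrangement, perhaps neither centered nor supported on a few lines, reaches the same order with fewer points. There is a great deal of room for such an arrangement. A formula of order $p$ satisfies $\binom{n+p+1}{p+1}$ linear conditions, while the usual formulae for the diagonal have about $pn$ points. Counting conditions therefore gives no lower bound.

The closest earlier results that we know are the following. For $n=1$, Sadiq and Viswanath \cite{SV} determined the order attainable on a given grid. For homogeneous polynomials, where no question of order arises, Pratt \cite{Pratt} identified the number of evaluations needed to apply a differential operator with its Waring rank. Sparse and norm-minimal formulae inside a given point cloud are studied in \cite{DS,Seibold}, and lower bounds on the number of nodes are classical for cubature \cite{Moller}. We are not aware of an earlier lower bound that multiplies a tensor rank by the order of accuracy.

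In this paper, such a bound is proved. Let $D$ be any linear function of the Hessian, and let $N_p(D)$ be the least number of points, other than the point of interest, with which $D$ can be approximated to order $p$. We show that, for every $p\geq2$,
\[
 \rs(D)+(p-1)\,r(D)\ \le\ N_p(D)\ \le\ p\,\rs(D).
\]
Here $r(D)$ is the rank of a tensor attached to $D$, and $\rs(D)$ is its symmetric rank, the least number of directional second derivatives that determine $D$. The two sides always differ by a factor less than two. They coincide for the diagonal, the Laplacian, a band, a Hessian-vector product and the off-diagonal part. The lower bound also applies to nonlinear and adaptive deterministic methods, in the sense of Lemma~\ref{lem:methods}. For the diagonal we find every smallest sample set. At order 2 and for $n\ge2$, these are exactly the sets generated by the invertible lonely matrices of \cite{JB}.

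The paper is organized as follows. Section~\ref{sec:prel} contains the definitions and two lemmas. Section~\ref{sec:layers} proves the decomposition into layers and the bounds on $N_p(D)$. Section~\ref{sec:diag} treats the diagonal, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} states what remains open.

\section{Preliminaries}\label{sec:prel}

The point of interest is $x^0\in\R^n$, the coordinate vectors are $e^1,\dots,e^n$, and $B(x^0,h)$ is the closed Euclidean ball. Throughout, $S$ is a finite set of nonzero vectors in $\R^n$. We do not assume that $S=-S$.

The space $\R^S$ of real functions on $S$ carries the standard inner product and the Hadamard (pointwise) product $\odot$. For subspaces $A,B\subseteq\R^S$, we write $A\odot B$ for the span of all products $a\odot b$, and $A^j$ for the product of $j$ copies of $A$. We denote by $U\subseteq\R^S$ the space of functions $s\mapsto u^\top s$ with $u\in\R^n$. Thus $U^j$ consists of the restrictions to $S$ of the homogeneous polynomials of degree $j$.

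\begin{df}[Partial Hessian and its ranks]
A \emph{partial Hessian} is a linear map $D$ from the symmetric $n\times n$ matrices to $\R^m$. Its \emph{tensor} is the symmetric bilinear map
\[
 T(u,v)=D(uv^\top+vu^\top),\qquad u,v\in\R^n .
\]
The \emph{rank} $r(D)$ is the least $r$ for which there are $y^j,z^j\in\R^n$ and $c^j\in\R^m$ with
\begin{equation}\label{eq:rank}
 T(u,v)=\sum_{j=1}^r (u^\top y^j)(v^\top z^j)\,c^j\qquad\text{for all }u,v .
\end{equation}
The \emph{symmetric rank} $\rs(D)$ is the least $r$ for which this is possible with $z^j=y^j$ for all $j$.
\end{df}

The number $r(D)$ is the usual real tensor rank \cite{BCS}. When $z^j=y^j$, identity \eqref{eq:rank} says that $D(H)=\frac12\sum_j ((y^j)^\top Hy^j)\,c^j$ for all symmetric $H$. Symmetrizing \eqref{eq:rank} in $u$ and $v$ gives a symmetric decomposition with the vectors $y^j\pm z^j$. Hence
\begin{equation}\label{eq:two}
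 r(D)\le\rs(D)\le2r(D).
\end{equation}

\begin{df}[Formula of order $p$]
Let $p\ge1$. A \emph{formula of order $p$} for $D$ over $S$ is a family of weights $w_s\in\R^m$, $s\in S$, such that
\begin{equation}\label{eq:exact}
 \sum_{s\in S}q(s)\,w_s=D(\nabla^2q(0))
\end{equation}
for every polynomial $q$ of degree at most $p+1$ with $q(0)=0$. The least size of a set $S$ that carries such a formula is denoted by $N_p(D)$.
\end{df}

Suppose that $f$ is $\mathcal C^{p+2}$ on a ball about $x^0$ containing the sample points, and that its derivatives of order $p+2$ along unit vectors are bounded there by $L$. Taylor's Theorem gives
\[
 \left\|\frac1{h^2}\sum_{s\in S}\bigl(f(x^0+hs)-f(x^0)\bigr)w_s-D(\nabla^2f(x^0))\right\|
 \le \frac{Lh^p}{(p+2)!}\sum_{s\in S}\|w_s\|\,\|s\|^{p+2}.
\]
The error remains $\mathcal O(h^p)$ if the function values are perturbed by $\mathcal O(h^{p+2})$. The next lemma is a converse. Its proof is the standard adversary argument of information-based complexity \cite{TWW}.

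\begin{lem}\label{lem:methods}
Let $\mathcal P$ be the set of polynomials in $x-x^0$ of degree at most $p+1$ with coefficients in $[-1,1]$. Suppose that, for each $h\in(0,1]$, a deterministic algorithm evaluates $f$ at $x^0$ and at no more than $N$ other points of $B(x^0,h)$, chosen adaptively. Suppose that its output is within $\kappa h^p$ of $D(\nabla^2f(x^0))$ whenever $f\in\mathcal P$ and each value is supplied with error at most $h^{p+2}$, where $\kappa$ is a constant. Then $N\ge N_p(D)$.

If the other points are $x^0+hS$ for a fixed $S$, then $S$ carries a formula of order $p$, even if the accuracy is assumed only for exact values.
\end{lem}

\begin{proof}
Answer every query with $0$, and write the queried points as $x^0+hs^j(h)$, $j=1,\dots,N$, padding the list with $x^0$ if necessary. Along some sequence $h\to0$, each $s^j(h)$ converges. Let $S$ be the set of nonzero limits.

Let $q$ have degree at most $p+1$ and vanish on $S\cup\{0\}$. Fix $K>0$ and put
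\[
 f_\pm(x)=\pm Kh^{p+2}q\bigl((x-x^0)/h\bigr).
\]
For small $h$ in the sequence, both functions belong to $\mathcal P$ and are at most $h^{p+2}$ in absolute value at the queried points. The zero answers are admissible for both, so $Kh^p\|D(\nabla^2q(0))\|\le\kappa h^p$. Since $K$ is arbitrary, $D(\nabla^2q(0))=0$. The right side of \eqref{eq:exact} is therefore a linear function of the restriction of $q$ to $S$, which gives the weights. When $S$ is fixed, the zero answers are exact.
\end{proof}

Some tolerance to errors must be required in the first statement, since otherwise an algorithm could sample in a much smaller ball.

We will use the following property of Vandermonde matrices.
\begin{itemize}
\item[(V)] If $t_1,\dots,t_k$ are distinct nonzero reals and a nonzero $\alpha\in\R^k$ satisfies $\sum_j\alpha_jt_j^l=0$ for $d$ consecutive exponents $l$, then $k\ge d+1$.
\end{itemize}
The condition in the last lemma of this section is a case of the superconvergence criterion of \cite{SV}.

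\begin{lem}\label{lem:line}
Let $p\ge2$ and let $t_1,\dots,t_p$ be distinct nonzero reals. They carry a formula of order $p$ for the second derivative in one variable if and only if $\sum_j1/t_j=0$. In that case the weights $\alpha_j$ are unique, and $\sum_j\alpha_j=\sum_jt_j^{-2}>0$.
\end{lem}

\begin{proof}
By (V), there is a unique $\alpha$ with $\sum_j\alpha_jt_j^2=2$ and $\sum_j\alpha_jt_j^l=0$ for $3\le l\le p+1$. It is a formula exactly when $\sum_j\alpha_jt_j=0$. Write
\[
 \omega(t)=\prod_j(1-t/t_j)=1-\sigma_1t+\sigma_2t^2-\cdots .
\]
Applying the weights to $t\omega(t)$ gives $\sum_j\alpha_jt_j=2\sigma_1=2\sum_j1/t_j$. If $\sigma_1=0$, applying them to $\omega$ gives $\sum_j\alpha_j=-2\sigma_2=\sum_jt_j^{-2}$.
\end{proof}

Such nodes exist for every $p\ge2$. For instance, take the reciprocals of $1,\dots,p-1$ and of $-p(p-1)/2$.

\section{The layers of a sample set and the lower bound}\label{sec:layers}

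The simplest way to reach order $p$ is to take directions that determine $D$ and to sample $p$ times along each. The resulting set consists of $p$ rescaled copies of one decomposition of $T$. We now show that every sample set of order $p$ contains $p$ disjoint decompositions of $T$, although no two of its vectors need be parallel.

\begin{thm}[Layers of a sample set]\label{thm:layers}
Suppose that $S$ carries a formula of order $p\geq1$ for $D$. Then $S$ can be partitioned into sets $J_1,\dots,J_p$, and there are vectors $z_s\in\R^n$ and $c_s\in\R^m$ for $s\in S$, such that for each $a\in\{1,\dots,p\}$,
\begin{equation}\label{eq:layer}
 T(u,v)=\sum_{s\in J_a}(u^\top s)(v^\top z_s)\,c_s\qquad\text{for all }u,v\in\R^n .
\end{equation}
Moreover, $z_s=s$ for all $s\in J_p$.
\end{thm}

\begin{proof}
Let $M\subseteq\R^S$ be spanned by the $m$ coordinate functions of $s\mapsto w_s$. Define $Z_0=\{0\}$ and
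\[
 Z_a=M\odot(U+U^2+\dots+U^a),\qquad a\ge1 .
\]
These spaces increase with $a$, and
\begin{equation}\label{eq:step}
 (M+Z_{a-1})\odot U=Z_a .
\end{equation}
By \eqref{eq:exact}, $M$ is orthogonal to $U^j$ for $3\le j\le p+1$. Consequently
\begin{equation}\label{eq:perp}
 Z_{p-1}\perp U^2 .
\end{equation}
Taking $q(x)=(u^\top x)(v^\top x)$ in \eqref{eq:exact} gives
\begin{equation}\label{eq:Tw}
 T(u,v)=\sum_{s\in S}(u^\top s)(v^\top s)\,w_s .
\end{equation}

Choose sets $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_{p-1}\subseteq S$ such that restriction from $Z_a$ to $\R^{I_a}$ is a bijection for each $a$. This can be done inductively. The evaluations at the points of $I_{a-1}$ are linearly independent on $Z_{a-1}$, hence on $Z_a$, and further evaluations complete them to a basis of the dual of $Z_a$. Put
\[
 J_a=I_a\setminus I_{a-1}\quad(1\le a<p),\qquad J_p=S\setminus I_{p-1}.
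\]

Fix $a\in\{1,\dots,p\}$. From each coordinate function of $w$, subtract the element of $Z_{a-1}$ that agrees with it on $I_{a-1}$. This produces weights $w^a_s\in\R^m$ that vanish on $I_{a-1}$ and whose coordinate functions lie in $M+Z_{a-1}$. By \eqref{eq:perp} and \eqref{eq:Tw},
\begin{equation}\label{eq:Twa}
 T(u,v)=\sum_{s\in S}(u^\top s)(v^\top s)\,w^a_s .
\end{equation}
If $a=p$, only the points of $J_p$ contribute. We obtain \eqref{eq:layer} with $z_s=s$ and $c_s=w^p_s$.

Now let $a<p$. For $t\in I_a$, let $g_t$ be the element of $Z_a$ that equals $1$ at $t$ and $0$ on the rest of $I_a$. By \eqref{eq:step}, each coordinate function of $s\mapsto(u^\top s)w^a_s$ lies in $Z_a$. It also vanishes on $I_{a-1}$. Expanding it in the basis $(g_t)$, we find
\[
 (u^\top s)\,w^a_s=\sum_{t\in J_a}g_t(s)\,(u^\top t)\,w^a_t\qquad\text{for all }s\in S .
\]
Substituting this into \eqref{eq:Twa} yields
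\[
 T(u,v)=\sum_{t\in J_a}(u^\top t)\Bigl(v^\top\sum_{s\in S}g_t(s)\,s\Bigr)w^a_t .
\]
This is \eqref{eq:layer} with $z_t=\sum_{s\in S}g_t(s)s$ and $c_t=w^a_t$, neither of which depends on $u$ or $v$.
\end{proof}

The last step is the evaluation and interpolation principle behind fast multiplication algorithms \cite{BCS,CC}. It can be applied on disjoint sets because each additional order of accuracy enlarges the space by which the weights may be changed. Only the conditions of degree at least two were used. The theorem therefore remains true if $\nabla f(x^0)$ is supplied for free.

\begin{thm}[Number of sample points]\label{thm:main}
For every partial Hessian $D$ and every $p\ge2$,
\[
 \frac{p+1}{2}\,\rs(D)\ \le\ \rs(D)+(p-1)\,r(D)\ \le\ N_p(D)\ \le\ p\,\rs(D).
\]
In particular, $N_p(D)=p\,r(D)$ whenever $r(D)=\rs(D)$.
\end{thm}

\begin{proof}
The first inequality follows from \eqref{eq:two}. In Theorem~\ref{thm:layers}, every layer has at least $r(D)$ points and the last has at least $\rs(D)$. This gives the second inequality.

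For the third, write $D(H)=\frac12\sum_j((y^j)^\top Hy^j)c^j$ with $\rs(D)$ terms. Take nodes $t_1,\dots,t_p$ and weights $\alpha_1,\dots,\alpha_p$ as in Lemma~\ref{lem:line}, and give the point $t_ly^j$ the weight $\frac12\alpha_lc^j$. Applying the one-variable formula to each polynomial $t\mapsto q(ty^j)$ proves \eqref{eq:exact}.
\end{proof}

The two ranks agree for the parts of the Hessian most often approximated.

\begin{cor}\label{cor:exact}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] Let $D(H)$ list $m$ distinct entries $H_{ij}$ with $i\le j$, and suppose that it lists $H_{ii}$ and $H_{jj}$ whenever it lists $H_{ij}$. Then $N_p(D)=pm$.
\item[(ii)] If $D(H)=\tr(AH)$ with $A$ symmetric, then $N_p(D)=p\rank A$.
\item[(iii)] If $D(H)=Hb$ with $b\ne0$, then $N_p(D)=p(2n-1)$.
\item[(iv)] If $n\ge2$ and $D(H)$ lists all $m=n(n-1)/2$ entries above the diagonal, then $N_p(D)=p(m+1)$.
\end{enumerate}
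\end{cor}

\begin{proof}
In each case we bound $r(D)$ from below and $\rs(D)$ from above by the same number.

(i) The vectors $c^j$ in \eqref{eq:rank} span $\R^m$, so $r(D)\ge m$. The directions $e^i$ for the listed diagonal entries and $e^i+e^j$ for the other listed entries determine $D$.

(ii) Here $T(u,v)=2u^\top Av$, so $r(D)=\rank A$. The spectral theorem gives a symmetric decomposition of the same length.

(iii) The lower bound is a case of the Alder--Strassen theorem \cite{AS}, and we give the short argument. We have $T(u,v)=(v^\top b)u+(u^\top b)v$. Since $u^\top T(u,b)>0$ for $u\ne0$, the vectors $y^j$ in \eqref{eq:rank} span $\R^n$. Choose $n-1$ of them that form a basis together with $b$. Let $u$ be orthogonal to these $n-1$ vectors, with $u^\top b=1$. The map $T(u,\cdot)=\Id_n+ub^\top$ has determinant $2$, so at least $n$ other terms are present. Thus $r(D)\ge2n-1$. Conversely, if $b,b^2,\dots,b^n$ is a basis, then the $2n-1$ directions $b$ and $b\pm b^j$ determine $Hb$.

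(iv) As in (i), $r(D)\ge m$. If equality held, the $c^j$ would form a basis of $\R^m$. Each rank-one matrix $y^j(z^j)^\top$ would then be a combination of the matrices of the coordinates of $T$. It would be symmetric with zero diagonal, which is impossible. Hence $r(D)\ge m+1$. Conversely, the matrices $yy^\top$ with $y\in\{-1,1\}^n$ have constant diagonal, so their span has dimension at most $m+1$. For $i\ne j$, this span contains $e^i(e^j)^\top+e^j(e^i)^\top$, which is the average of $y_iy_j\,yy^\top$. So $m+1$ of these directions determine $D$.
\end{proof}

The same spaces give a bound for derivatives of any degree $d\geq1$. Let $D$ be a linear map from the homogeneous polynomials of degree $d$ to $\R^m$. A formula of order $p$ now satisfies $\sum_sq(s)w_s=D(q_d)$ whenever $\deg q\le p+d-1$ and $q(0)=0$, where $q_d$ is the part of $q$ of degree $d$. Let $\rho(D)$ be the least number of terms in a representation $D(q_d)=\sum_jq_d(y^j)c^j$. For $m=1$ this is the real Waring rank.

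\begin{thm}[Higher derivatives]\label{thm:higher}
For all $d,p\ge1$, we have $\lceil p/d\rceil\,\rho(D)\le N_p(D)\le(p+d-1)\,\rho(D)$.
\end{thm}

\begin{proof}
The upper bound follows by interpolation along each direction $y^j$. For the lower bound, define $Z_a$ and $I_a$ as in Theorem~\ref{thm:layers}. Now $Z_{p-1}\perp U^d$. Hence, for $0\le a\le p-1$, there are weights $w'$ that represent $D$ on $U^d$, vanish on $I_a$, and have coordinate functions in $M+Z_a$.

Let $Y$ be the support of $w'$. Choosing a basis among the evaluations at the points of $Y$ shows that $\rho(D)\le\dim(U^d|_Y)$. A generic combination $\mu$ of the coordinate functions of $w'$ has support $Y$, so $\dim(U^d|_Y)=\dim(\mu\odot U^d)$. The space $\mu\odot U^d$ lies in $Z_{a+d}$. Its elements vanish on $I_a$, so it meets $Z_a$ only in $0$. Therefore
\[
 \rho(D)\le\dim Z_{a+d}-\dim Z_a .
\]
Sum this over the $\lceil p/d\rceil$ multiples $a$ of $d$ in $\{0,\dots,p-1\}$. The sum telescopes and is at most $|S|$.
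\end{proof}

\section{The optimal sample sets for the diagonal}\label{sec:diag}

In this section $D(H)=\diag[H]\in\R^n$, so that $T(u,v)=2\,u\odot v$ and $r(D)=\rs(D)=n$. A formula \emph{uses} the point $x^0+hs$ if $w_s\ne0$, and it uses $x^0$ if $\sum_sw_s\ne0$. The next theorem counts all points used, including $x^0$.

\begin{thm}[Smallest sample sets]\label{thm:class}
Let $n\ge2$ and $p\ge2$. Every formula of order $p$ for the diagonal uses at least $pn+1$ points. The sets of exactly $pn+1$ points used by such formulae are precisely
\[
 \{x^0\}\cup\{x^0+ht_{ij}e^i:\ 1\le i\le n,\ 1\le j\le p\},
\]
where, for each $i$, the numbers $t_{i1},\dots,t_{ip}$ are distinct and nonzero and satisfy $\sum_j1/t_{ij}=0$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:line}, these sets carry formulae of order $p$. Conversely, take a formula and discard the points of weight zero. We may assume that $|S|\le pn+1$. We keep the notation of Theorem~\ref{thm:layers}.

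Each layer has at least $n$ points, so $\dim Z_{p-2}=|I_{p-2}|\ge(p-2)n$. The inner product of the $i$th coordinate function of $w$ with $s\mapsto s_j^2$ is $2$ if $i=j$ and $0$ otherwise. By \eqref{eq:perp}, these $n$ coordinate functions are linearly independent modulo $Z_{p-2}$. Since $M+Z_{p-2}$ is orthogonal to $U^3$, we obtain
\[
 \dim U^3\le|S|-(p-1)n\le n+1 .
\]
Also $\dim U=n$, by \eqref{eq:Tw} and the fact that $T(u,u)\ne0$ for $u\ne0$.

Choose $\ell\in U$ with no zero on $S$, and let $V=\{g/\ell:g\in U\}$. Then $V$ contains the constants, so $V\subseteq V^2\subseteq V^3$. These three spaces have dimension $n$ or $n+1$, so $V=V^2$ or $V^2=V^3$. In either case $V^l=V^2$ for all $l\ge2$, and $V^2$ is the algebra generated by $V$. Two points of $S$ are separated by $V$ exactly when they lie on different lines through the origin. Hence $V^2$ contains the indicator function of $S\cap\Lambda$ for each such line $\Lambda$. Multiplying it by $\ell^l$ gives an element of $U^l$ for every $l\ge2$, and so
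\[
 \sum_{s\in S\cap\Lambda}\ell(s)^l\,w_s=0,\qquad 3\le l\le p+1 .
\]
By (V), every line through the origin that meets $S$ contains at least $p$ of its points. Since $p(n+1)>pn+1$ and $S$ spans $\R^n$, there are exactly $n$ such lines, and their directions form a basis.

Let $u^1,\dots,u^n$ be the dual basis. For $i\ne j$, equation \eqref{eq:Tw} gives $2u^i\odot u^j=0$. Thus the $u^i$ have disjoint supports, and the lines are the coordinate axes.

Each axis contains $p$ or $p+1$ points of $S$. Since $n\ge2$, some axis contains exactly $p$. Let it be the $i$th. On any other axis, the $i$th coordinate of $w$ annihilates $t,\dots,t^{p+1}$, so it vanishes there by (V). On the $i$th axis it is a formula as in Lemma~\ref{lem:line}. The reciprocals of the nodes therefore sum to zero, and the $i$th coordinate of $\sum_sw_s$ is positive. So $x^0$ is used, and the formula uses $|S|+1\ge pn+1$ points. If equality holds, every axis contains exactly $p$ points, and the same argument applies to each.
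\end{proof}

For $p=2$, the condition on the nodes is $t_{i2}=-t_{i1}$. The CSHD over an invertible lonely matrix is thus the only formula of order 2 with $2n+1$ points.

Theorem~\ref{thm:layers} also measures the cost of choosing other directions. We use the splitting theorem of Lovitz and Petrov \cite{LP} in the following form.

\begin{thm}[Lovitz and Petrov]\label{thm:LP}
Let $\mathcal E$ be a finite family of at least two nonzero tensors $y\otimes z\otimes c$, whose first, second and third factors span spaces of dimensions $d_1,d_2,d_3$. Suppose that $\mathcal E$ cannot be divided into two nonempty subfamilies whose spans meet only in $0$. Then $\dim\spn\mathcal E\ge d_1+d_2+d_3-2$.
\end{thm}

\begin{thm}[Cost of leaving the axes]\label{thm:off}
Suppose that $S$ carries a formula of order $p\ge2$ for the diagonal.
\begin{enumerate}
\item[(i)] If $k$ of the coordinate axes contain no point of $S$, then $|S|\ge p(n+k/2)$.
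\item[(ii)] If there is an index $i$ such that $s_i\ne0$ for all $s\in S$, then $|S|\ge p(2n-1)$.
\end{enumerate}
The first bound is attained for every even $k\le n$. The second is attained by a set whose vectors have no zero entry.
\end{thm}

\begin{proof}
It suffices to bound the size of each layer $J$ in Theorem~\ref{thm:layers}.

(i) By \eqref{eq:layer}, the nonzero tensors $s\otimes z_s\otimes c_s$ with $s\in J$, together with the $n$ tensors $-2e^i\otimes e^i\otimes e^i$, sum to zero. Divide this family repeatedly into subfamilies whose spans meet only in $0$, until no further division is possible. Each part sums to zero, and so has at least two members.

Consider a part with $\nu\ge1$ coordinate tensors and $\tau$ tensors from $J$. Its span has dimension at most $\nu+\tau-1$, and $d_1,d_2,d_3\ge\nu$. Theorem~\ref{thm:LP} gives
\[
 \tau\ge\nu+d_1-1 .
\]
If $\nu\ge2$, then $\tau\ge2\nu-1\ge3\nu/2$. If $\nu=1$, then $\tau\ge1$. If moreover the corresponding axis misses $S$, then $d_1\ge2$ and $\tau\ge2$. Summing over the parts gives $|J|\ge n+k/2$.

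(ii) Let $C$ and $Z$ be the $n\times|J|$ matrices with columns $c_s$ and $z_s$. Both have rank $n$, since the values of $T$ span $\R^n$ and $T(v,v)\ne0$ for $v\ne0$. The map $T(e^i,\cdot)$ has rank one and equals $CEZ^\top$, where $E$ is the invertible diagonal matrix with entries $s_i$, $s\in J$. Sylvester's rank inequality gives $1\ge2n-|J|$.

For attainment, the construction in Theorem~\ref{thm:main} shows that it is enough to find suitable directions that determine the diagonal. In (i), group the $k$ axes in pairs. Take three pairwise nonparallel directions off the axes in the plane of each pair, together with the remaining $n-k$ axes. In (ii), take
\[
 y(t)=\begin{bmatrix}\dfrac1{t-1}&\cdots&\dfrac1{t-n}\end{bmatrix}^\top
\]
for $2n-1$ distinct values $t\notin\{1,\dots,n\}$. The function $y(t)^\top Hy(t)\prod_j(t-j)^2$ is a polynomial of degree at most $2n-2$, so these values determine it. Its value at $t=i$ is $H_{ii}\prod_{j\ne i}(i-j)^2$.
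\end{proof}

\section{Examples}\label{sec:ex}

Table~\ref{tab:counts} collects the exact counts. The Laplacian is a single number, yet it needs as many points as the entire diagonal. A row has as many entries as the diagonal, yet it needs almost twice as many points.

\begin{table}[ht]
\centering
\caption{\textbf{Least number of sample points other than $x^0$}}\label{tab:counts}
\medskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Target} & \textbf{Order 2} & \textbf{Order $p\ge2$}\\
\hline
Laplacian & $2n$ & $pn$\\
Diagonal & $2n$ & $pn$\\
Diagonal, every variable perturbed at every point & $4n-2$ & $p(2n-1)$\\
One row, or a Hessian-vector product & $4n-2$ & $p(2n-1)$\\
Tridiagonal part & $4n-2$ & $p(2n-1)$\\
All off-diagonal entries & $n^2-n+2$ & $p(n^2-n+2)/2$\\
Full Hessian & $n^2+n$ & $p(n^2+n)/2$\\
\hline
\end{tabular}
\end{table}

\begin{ex}[An optimal formula of odd order]
The nodes $-2,3,6$ satisfy $-\frac12+\frac13+\frac16=0$. The corresponding approximation of the $i$th diagonal entry is
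\[
 \frac{81f(x^0-2he^i)+64f(x^0+3he^i)-5f(x^0+6he^i)-140f(x^0)}{360h^2}.
\]
It has order 3 and uses $3n+1$ points for the whole diagonal. Theorem~\ref{thm:class} shows that, for $n\ge2$ and odd $p\geq3$, no smallest sample set is symmetric about $x^0$.
\end{ex}

\begin{ex}[Regular bases]
In the experiments of \cite{JB}, the regular minimal positive basis of \cite{CT} gives small errors for $n=2$, but its relative error stalls near $0.13$ for $n=3$. This basis has $n+1$ directions and no zero entry, so the centered set $S$ has $2n+2$ points. On a centered set, averaging the weights of $s$ and $-s$ turns a formula of order 1 into one of order 2. By Theorem~\ref{thm:off}(ii), a formula of any order therefore requires $2n+2\ge4n-2$, that is, $n\le2$. For $n\ge3$ the failure lies in the sample set, and no other choice of weights can repair it. The same argument excludes the regular basis, which has $n$ directions, for every $n\ge2$.
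\end{ex}

\begin{ex}[Matrix variables]
Let $f$ depend on two $k\times k$ matrices $X$ and $Y$, and let $D$ list the $k^2$ sums $\sum_l\partial^2f/\partial X_{il}\partial Y_{lj}$. Then $T((X,Y),(X',Y'))=XY'+X'Y$. Let $R_k$ be the real tensor rank of $k\times k$ matrix multiplication. Restriction gives $r(D)\ge R_k$, and symmetrization gives $\rs(D)\le2R_k$. Hence $pR_k\le N_p(D)\le2pR_k$ for $p\ge2$. Determining the growth of $N_p(D)$ for this target is thus as hard as determining the exponent of matrix multiplication.
\end{ex}

\section{Conclusion}\label{sec:conc}

Each order of accuracy requires its own decomposition of the tensor of the target, on its own sample points. As a result, sampling along a shortest list of directions that determines the target is always within a factor two of optimal. It is exactly optimal for every target in Table~\ref{tab:counts}. For the diagonal, with $n\geq 2$ and $p\ge2$, the smallest sample sets are all lonely. Perturbing all variables simultaneously almost doubles the number of points.

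Two cases are not settled exactly. If $r(D)<\rs(D)$, the bounds of Theorem~\ref{thm:main} do not meet, and we do not know whether $N_p(D)=p\,\rs(D)$ still holds. For derivatives of degree $d\ge3$, Theorem~\ref{thm:higher} determines the cost only up to a factor depending on $d$. It would also be useful to identify, among the smallest sample sets of Theorem~\ref{thm:class}, those that best balance truncation error against noise.

\end{document}
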